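# A short convergence proof for the gradient-based iterative solution of general matrix equations

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Xie, Yang, Ding and Ding proved that their gradient-based iterative algorithm for $\sum A_iXB_i+\sum C_iX^{\rm T}D_i=F$ converges from every initial value, provided that the equation has a unique solution and the convergence factor lies in an explicit interval $(0,\mu_0)$. We prove this theorem under the same assumptions by expanding one squared norm at one worst-case error matrix. The proof uses no subsystem error estimates, infinite series, vectorization or diagonalization, and it shows that the error decays geometrically. Its ingredients are classical.**

## I. Introduction

The real matrix equation

$$AX+X^{\rm T}B=F, \tag{1}$$

like the Lyapunov and Sylvester equations of control theory, belongs to the family

$$\sum_{i=1}^{p}A_iXB_i+\sum_{i=1}^{q}C_iX^{\rm T}D_i=F. \tag{2}$$

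Building on work of Ding and Chen [1], Xie, Yang, Ding and Ding [2] gave a gradient-based iterative (GI) algorithm for (2). Their main theorem states that it converges from any initial value if the solution is unique and the convergence factor is positive and below an explicit bound.

Two lines of proof are in use for such algorithms. The proof in [2] estimates the errors of $p+q$ subsystems, averages the estimates and sums them over the iterations. It then deduces from the convergence of a series that the residual tends to zero, and returns to the error through a lemma on Kronecker products.

The second line is spectral, and is the shorter of the two. It stacks the columns of the error into a vector and locates the eigenvalues of the iteration matrix. That matrix already appears in [2], in the discussion of the convergence rate. Zhou, Lam and Duan [3] obtained necessary and sufficient conditions and optimal factors for gradient iterations on general linear matrix equations; related results are due to Li et al. [4] and to Wang and Liao [5]. Kittisopaporn, Chansangiam and Lewkeeratiyutkul [6] combined vectorization with the Banach contraction principle for $AXB+CXD=E$, and Boonruangkan and Chansangiam [7] treated transposed terms.

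This paper gives a proof that needs less than either line. The error is multiplied at each step by a fixed linear map, so we examine only a unit matrix whose image is longest. One trace identity and one norm estimate show that even this matrix is shortened.

No new principle is claimed. The GI algorithm is an instance of Landweber's iteration [8]. The expansion of the squared error is the standard calculation for a gradient step [9], and it is used subsystem by subsystem in [1], [2] and for row-action methods in [10]. Proving that a map is a contraction by evaluating it at a maximizer is also standard. The simplification lies in the steps of the existing proofs that this combination makes unnecessary.

Section II fixes the notation and states the result for (1). Section III proves the general theorem and compares the proofs. Section IV contains two examples, and Section V concludes.

## II. The Equation $AX+X^{\rm T}B=F$

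For real matrices of equal size, let $\langle Y,Z\rangle:={\rm tr}[Y^{\rm T}Z]$ and $\|Y\|^2:=\langle Y,Y\rangle$. The spectral norm is written $\|U\|_2$, so that

$$\|U\|_2^2=\|U^{\rm T}\|_2^2=\lambda_{\max}[UU^{\rm T}]=\lambda_{\max}[U^{\rm T}U].$$

We use two elementary rules. Since the trace is invariant under cyclic shifts,

$$\langle Y,A^{\rm T}RB^{\rm T}\rangle=\langle AYB,R\rangle,\qquad \langle Y,DR^{\rm T}C\rangle=\langle CY^{\rm T}D,R\rangle \tag{3}$$

for all matrices of compatible sizes. Applying the definition of the spectral norm to columns and then to rows gives

$$\|UYV\|\le\|U\|_2\,\|Y\|\,\|V\|_2. \tag{4}$$

Let $A\in\mathbb R^{n\times m}$, $B\in\mathbb R^{m\times n}$ and $F\in\mathbb R^{n\times n}$. After its two subsystem updates are averaged, the GI algorithm of [2] for (1) reads

$$X(k)=X(k-1)+\frac{\mu}{2}\big[A^{\rm T}W(k)+BW^{\rm T}(k)\big], \tag{5}$$

where $W(k):=F-AX(k-1)-X^{\rm T}(k-1)B$.

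*Theorem 1 ([2, Theorem 1]):* Suppose that (1) has a unique solution $X\in\mathbb R^{m\times n}$ and that

$$0<\mu<\frac{2}{\lambda_{\max}[AA^{\rm T}]+\lambda_{\max}[B^{\rm T}B]}.$$

Then the iterates (5) tend to $X$ for every $X(0)$.

This is the case $p=q=1$, $A_1=A$, $B_1=C_1=I_n$, $D_1=B$ of Theorem 2, which is proved next.

## III. The General Matrix Equation

Let $A_i\in\mathbb R^{r\times m}$, $B_i\in\mathbb R^{n\times s}$, $C_i\in\mathbb R^{r\times n}$, $D_i\in\mathbb R^{m\times s}$ and $F\in\mathbb R^{r\times s}$. Put $N:=p+q\ge1$, and write (2) as $L(X)=F$, where

$$L(Y):=\sum_{i=1}^{p}A_iYB_i+\sum_{i=1}^{q}C_iY^{\rm T}D_i,\qquad Y\in\mathbb R^{m\times n}.$$

The GI algorithm of [2] is

$$X_j(k)=X(k-1)+\mu A_j^{\rm T}\big[F-L(X(k-1))\big]B_j^{\rm T},\quad j=1,\dots,p, \tag{6}$$

$$X_{p+l}(k)=X(k-1)+\mu D_l\big[F-L(X(k-1))\big]^{\rm T}C_l,\quad l=1,\dots,q, \tag{7}$$

$$X(k)=\frac1N\sum_{j=1}^{N}X_j(k). \tag{8}$$

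With $c_j:=\|A_j\|_2\|B_j\|_2$ and $c_{p+l}:=\|C_l\|_2\|D_l\|_2$, the bound on the convergence factor in [2] is

$$\mu_0:=2\Big\{\sum_{j=1}^{p}\lambda_{\max}[A_jA_j^{\rm T}]\lambda_{\max}[B_j^{\rm T}B_j]+\sum_{l=1}^{q}\lambda_{\max}[C_lC_l^{\rm T}]\lambda_{\max}[D_l^{\rm T}D_l]\Big\}^{-1}=\frac{2}{\sum_{j=1}^Nc_j^2}.$$

The denominator is positive when (2) has a unique solution, because then $L\ne0$.

*Theorem 2 ([2, Theorem 2], with a rate):* Suppose that (2) has a unique solution $X$ and that $0<\mu<\mu_0$. Then there is a number $\rho\in[0,1)$ such that, for every $X(0)$ and every $k\ge1$, the algorithm (6)–(8) satisfies

$$\|X(k)-X\|\le\rho^k\|X(0)-X\|. \tag{9}$$

In particular, $X(k)\to X$.

**Proof** Since $F=L(X)$, equations (6)–(8) give $X(k)-X=T(X(k-1)-X)$, where $T$ is the linear map defined by

$$T(E):=E-\mu G,\qquad G:=\frac1N\Big[\sum_{j=1}^{p}A_j^{\rm T}RB_j^{\rm T}+\sum_{l=1}^{q}D_lR^{\rm T}C_l\Big],\qquad R:=L(E).$$

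Fix a matrix $E$ at which $\|T(E)\|$ attains its maximum $\rho$ on the compact sphere $\|E\|=1$. Then (9) holds by linearity, and it remains to show that $\rho<1$.

We have $R\neq\mathbf 0$, since otherwise $X+E$ would be a second solution of (2). By (3),

$$\langle E,G\rangle=\frac1N\langle L(E),R\rangle=\frac{\|R\|^2}{N}.$$

By the triangle inequality, (4) and the Cauchy–Schwarz inequality,

$$\|G\|^2\le\Big(\frac1N\sum_{j=1}^Nc_j\Big)^2\|R\|^2\le\Big(\frac1N\sum_{j=1}^Nc_j^2\Big)\|R\|^2=\frac{2}{\mu_0}\,\frac{\|R\|^2}{N}. \tag{10}$$

Therefore

$$\rho^2=1-2\mu\langle E,G\rangle+\mu^2\|G\|^2\le1-\frac{2\mu}{N}\Big(1-\frac{\mu}{\mu_0}\Big)\|R\|^2<1. \tag{11}$$

This proves Theorem 2. □

Two further facts can be read from the proof, both under the assumption of a unique solution. First, let $\sigma:=\min_{\|Y\|=1}\|L(Y)\|>0$. For $0<\mu<\mu_0$, inequality (11) gives

$$\rho^2\le1-\frac{2\mu}{N}\Big(1-\frac{\mu}{\mu_0}\Big)\sigma^2. \tag{12}$$

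Second, if the Cauchy–Schwarz step in (10) is omitted, the same proof works with $\mu_0$ replaced by

$$\mu_1:=\frac{2N}{(c_1+\cdots+c_N)^2}\ge\mu_0. \tag{13}$$

Equality holds only when all the $c_j$ are equal. In every other case the algorithm therefore converges at the endpoint $\mu=\mu_0$ as well. Both facts also follow from the spectral approach.

Table I lists what each argument has to establish. All three also use the basic estimate (4) in some form.

TABLE I

THE STEPS OF THE THREE PROOFS

| | Proof in [2] | Spectral proof | Present proof |
|---|---|---|---|
| Preparation | Kronecker form of (2); one error recursion per subsystem | Kronecker form of (2), with a permutation for $X^{\rm T}$; identification of the iteration matrix | The map $T$, read from the algorithm |
| Estimate | $p+q$ norm expansions and their average | A bound on the norm of the Kronecker sum | One expansion, at one matrix |
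| Conclusion | Summation over $k$; convergence of a series; passage from residual to error | Symmetry, positive definiteness and the spectral theorem | A maximum is attained |

The spectral proof can itself be freed of Kronecker products by working with $L$ and its adjoint. Against that version the saving is smaller, and lies in the prerequisites more than in the length. That version still needs the self-adjointness of $T$ and the spectral theorem, or the equivalent description of $\|T\|$ by Rayleigh quotients. The proof above needs neither, and eigenvalues enter it only through the definition of $\mu_0$. The spectral proof does give more information, namely the exact range of admissible factors and the optimal one.

## IV. Examples

**Example 1** Consider (1) with the data of [2, Example 1],

$$A=\begin{bmatrix}1&1\\2&-1\end{bmatrix},\quad B=\begin{bmatrix}1&-1\\1&1\end{bmatrix},\quad F=\begin{bmatrix}8&8\\5&2\end{bmatrix}.$$

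Here

$$L\left(\begin{bmatrix}a&b\\c&d\end{bmatrix}\right)=\begin{bmatrix}2a+2c&-a+b+c+d\\2a+b-c+d&b\end{bmatrix}.$$

If this matrix vanishes, then $b=0$, $c=-a$ and $d=2a=-3a$, so all four unknowns are zero. Hence the solution $(a,b,c,d)=(1,2,3,4)$ is unique. Since $c_1=(1+\sqrt{13})/2$ and $c_2=\sqrt2$,

$$\mu_0=\frac{4}{11+\sqrt{13}}\approx0.2739,\qquad \mu_1=\frac{16}{(1+\sqrt{13}+2\sqrt2)^2}\approx0.2895.$$

The iterates converge geometrically for every $\mu\in(0,\mu_1)$. This condition is sufficient only; convergence at $\mu=0.38$ is observed numerically in [2].

**Example 2** Let $m=n=r=s=1$ and let every coefficient equal $1$, so that (2) becomes $Nx=f$. Then $\mu_0=\mu_1=2/N$, $\sigma=N$ and $T(E)=(1-\mu N)E$. Equality holds in (10), (11) and (12). At $\mu=\mu_0$ a nonzero error changes sign at each step and never decreases. Thus the condition $\mu<\mu_0$ cannot be weakened to $\mu\le\mu_0$ for all equations.

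## V. Conclusions

For a uniquely solvable equation (2) and $0<\mu<\mu_0$, convergence of the GI algorithm follows from the single inequality (11), applied to the error matrix that one step shortens least. The argument recovers both theorems of [2] under their original assumptions and gives a geometric bound on the error.
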